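# The Trade-off between Running Time and Approximation Ratio for Vector Scheduling with Submodular Penalties on Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of $d$-dimensional jobs on identical machines, where the objective is the maximum load plus a submodular penalty for the rejected jobs. We determine how the best approximation ratio depends on the running time, from singly to doubly exponential in $d$. For $c\ln d\le s\le d/16$, where $c$ is an absolute constant, we give a deterministic algorithm with ratio $\sqrt{\ln(d/s)}+O(\ln\ln(d/s))$. Its running time is $2^{2^s}$ times a polynomial. Under the randomized Exponential Time Hypothesis, and for every mildly regular function $s(d)$, ratio $\sqrt{\ln(d/s)}-c\ln\ln(d/s)$ is impossible in this time, even without rejection. Under this hypothesis, the optimal time for a large constant ratio $\rho$ is therefore $2^{2^{\delta d}}$ with $\delta=e^{-\rho^2\pm O(\rho\ln\rho)}$. When the penalty is given by a value oracle, we also prove unconditionally that every constant ratio needs doubly exponentially many queries.

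## 1. Introduction

Makespan minimization on $m$ identical machines goes back to Graham [1]. Bartal et al. [2] allowed jobs to be rejected at a price. Chekuri and Khanna [3] studied the vector scheduling problem, in which each job uses $d$ resources and the makespan is the largest load of any resource on any machine.

Vector scheduling is well understood at two extremes. In polynomial time, ratio $O(\ln d/\ln\ln d)$ is achievable [4, 5], and Sandeep [6] excluded ratio $(\ln d)^{1-\varepsilon}$ unless NP has quasi-polynomial randomized algorithms. At the other extreme, Bansal et al. [7] obtained ratio $1+\varepsilon$ in time $\exp((1/\varepsilon)^{O(d\ln\ln d)})+O(nd)$ for $n$ jobs. They also excluded time $\exp(o(\lfloor1/\varepsilon\rfloor^{d/3}))$ under the Exponential Time Hypothesis (ETH). That bound says nothing about ratios above $3/2$.

For submodular rejection penalties, Liu and Li [8] obtained ratio $2-1/m$ when $d=1$, and Liu et al. [9] treated vectors on one machine. Cheng and Wang [10] introduced the common generalization, vector scheduling with submodular penalties on parallel machines (VSSP-PM). By replacing each vector with a scalar, they obtained ratio $(2-1/m)\min\{r,d\}$, where $r$ bounds the ratio between two coordinates of a job. They asked for better ratios and better running times.

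We determine how these two goals trade against each other. Write $\Lambda=\ln(d/s)$, let $|I|$ be the input length, and let $c$ be a large absolute constant.

1. For $c\ln d\le s\le d/16$, VSSP-PM has a deterministic $(\sqrt\Lambda+O(\ln\Lambda))$-approximation in time $2^{2^s}|I|^{O(1)}$ (Theorem 7).
2. Under randomized ETH, and for mildly regular $s(d)$, ratio $\sqrt\Lambda-c\ln\Lambda$ is impossible in this time. This holds for $0/1$ vectors without rejection (Theorem 10). In particular, doubly exponential time is needed for every constant ratio.
3. Without any assumption, every constant ratio for VSSP-PM needs $2^{2^{\Omega(d)}}$ value queries, on instances of size $2^{O(d)}$ (Theorem 11).

The main step is a rounding theorem for the configuration linear program (Theorem 6). It shows that with $m\ge d^c$ machines, the dimension is in effect $d/\ln m$. We fill a machine by imitating a hidden random configuration. Information about this configuration is disclosed only in coordinates that are about to overflow, and jobs are drawn from the resulting conditional distribution. Few coordinates overflow, so few conditional distributions occur. A random set of leftover jobs can then represent all of them at once.

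Several ingredients come from earlier work. Sampling configurations and then treating the leftover jobs is the Round-and-Approx method [11], and drawing from a posterior is the principle of Thompson sampling [12]. We charge the small coordinates of a job to its scalar size, as [10] does for all coordinates. The lower bounds use the set cover reduction of Feige [13] and Trevisan [14], and the hidden-set function of Svitkina and Fleischer [15]. Encodings in logarithmic dimension appear in [7], and Sandeep [6] embedded set systems into vector bin packing. Our embedding must remain sound when capacities are exceeded by a large factor. A square root of a logarithm also arises from set cover in [16], for norms on unrelated machines.

Section 2 fixes notation and proves a tail bound. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

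**Definition 1.** A function $\pi:2^J\to\mathbb R_{\ge0}$ is *submodular* if $\pi(A\cup B)+\pi(A\cap B)\le\pi(A)+\pi(B)$ for all $A,B\subseteq J$.

An instance $I$ of VSSP-PM has a set $J$ of $n$ jobs, $m$ machines, rational vectors $p_j=(p_j^1,\dots,p_j^d)\ge0$, and a submodular function $\pi$ given by a value oracle. The length $|I|$ includes the bit length of the oracle's answers. For a set or multiset $X$ of jobs, put $p(X)=\sum_{j\in X}p_j$, and call $\|p(X)\|_\infty$ its *load*. We seek a partition $(A_1,\dots,A_m,R)$ of $J$ minimizing
$$\max_i\|p(A_i)\|_\infty+\pi(R).$$
Large linear penalties give vector scheduling without rejection.

We use two standard facts [17, 18]. First, $\bar\pi(R)=\min_{S\supseteq R}\pi(S)$ is nondecreasing, submodular and computable in polynomial time, together with a minimizer. Rejecting more jobs never raises a load, so we may assume that $\pi$ is nondecreasing. Second, the Lovász extension
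$$\hat\pi(z)=\int_0^1\pi(\{j:z_j\ge\theta\})\,d\theta,\qquad z\in[0,1]^J,$$
is convex and agrees with $\pi$ on $0/1$ vectors. It can be minimized in oracle-polynomial time over a rational polytope with a separation oracle.

*Randomized ETH* states that 3SAT with $N$ clauses has no bounded-error algorithm with running time $2^{o(N)}$; see [19].

The following is a discrete form of Khas'minskii's lemma [20].

**Lemma 2.** *Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{L+1}$ be a filtration, let $Y_t\in[0,\gamma]$ be $\mathcal G_{t+1}$-measurable, and let $0<\eta\le1/2$. If $\mathbb E[\sum_{u\ge t}Y_u\mid\mathcal G_t]\le\eta\gamma$ for every $t$, then*
$$\mathbb E\big[(2\eta)^{-\sum_tY_t/\gamma}\mid\mathcal G_1\big]\le2.$$

*Proof.* Put $z_t=Y_t/(2\eta\gamma)$ and $P_t=\prod_{u\ge t}(1+z_u)$. By convexity, $(2\eta)^{-Y_t/\gamma}\le1+z_t$. Since $P_t=1+\sum_{u\ge t}z_uP_{u+1}$, backward induction gives
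$$\mathbb E[P_t\mid\mathcal G_t]\le1+2\,\mathbb E\Big[\sum_{u\ge t}z_u\Bigm|\mathcal G_t\Big]\le2.\qquad\square$$

## 3. An Approximation Algorithm for the VSSP-PM Problem

Call a job *regular* if its coordinates are multiples of $d^{-3}$ and $1/d\le\|p_j\|_\infty\le1$. In Sections 3.1–3.3, all jobs are regular and none is rejected.

The *size* of job $j$ is $\mu_j=\|p_j\|_1/d\ge d^{-2}$, and $\mu(X)=\sum_{j\in X}\mu_j$. A *configuration* is a set $C$ of load at most $1$. It satisfies $\mu(C)\le1$ and $|C|\le d^2$.

A *fractional cover of size $M$* gives the configurations nonnegative weights of total $M$, so that every job receives weight at least $1$. Weight on the empty configuration is allowed. Dividing by $M$, we obtain a random configuration $C$ with
$$\Pr[j\in C]\ge1/M\quad\text{for all }j\in J.$$
In particular, $|J|\le Md^2$.

Fix such a cover and an integer $K\ge4$. From now on, put
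$$g=\lceil e^K\rceil,\qquad r=g^K,\qquad L=2Kr.$$
Thus $e^{K^2}\le r\le e^{K^2+K}$.

### 3.1. Blocks, Types and States

Split every configuration $C$, in a fixed way, into *blocks* $C_1,\dots,C_L$, some possibly empty. Each block is a single job or has size at most $1/(Kr)$. Greedy filling achieves this, because any two consecutive nonempty greedy blocks have total size above $1/(Kr)$.

Let $H_j=\{k:p_j^k>r\mu_j\}$, so that $|H_j|\le d/r$. For $B\subseteq[d]$, the *$B$-type* of $j$ consists of $\mu_j$, the set $H_j$, and the integers $\lfloor p_j^k/\mu_j\rfloor$ for $k\in B\cup H_j$.

**Lemma 3.** *Let $Q'$ arise from a block $Q$ by deleting some jobs and replacing each of the others with a job of the same $B$-type. Then $p^k(Q')\le1+1/K$ for all $k$, and $p^k(Q')\le p^k(Q)+\mu(Q)$ for $k\in B$.*

*Proof.* Replacing $j$ raises a coordinate in $B\cup H_j$ by at most $\mu_j$, and any other coordinate by at most $r\mu_j$. This proves the second claim. It also proves the first when $\mu(Q)\le1/(Kr)$. Otherwise $Q'$ has at most one job. $\square$

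The *profile* of $C$ in coordinate $k$ at resolution $h$ is the sequence
$$n_t=\Big\lfloor h\sum_{u\le t}\big(p^k(C_u)+\mu(C_u)\big)\Big\rfloor,\qquad t=0,\dots,L.$$
It is nondecreasing, with values in $\{0,\dots,2h\}$. We call it *coarse* if $h=3K$ and *fine* if $h=L$. There are at most $(L+1)^{6K}=2^{O(K^3)}$ coarse profiles and at most $2^{3L}$ fine profiles.

A *state* $\sigma$ consists of:

- sets $B'\subseteq B\subseteq[d]$ with $|B|\le d/r$ and $|B'|\le d/r^2$;
- a coarse profile for each $k\in B$, and a fine profile for each $k\in B'$.

We consider only states whose profiles occur together with positive probability. Let $\mathcal D_\sigma$ be the distribution of $C$ conditioned on these profiles, and put
$$w_{t,\sigma}(j)=\Pr_{C\sim\mathcal D_\sigma}[j\in C_t].$$

The *tests* are the following nonnegative functions on $J$:

- the constant function $1$;
- $j\mapsto w_{t,\sigma}(j)\,p_j^k$, for all $t,\sigma,k$;
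- $f_{t,\sigma,\tau}(j)=w_{t,\sigma}(j)\,\mathbf 1[j\text{ has }B\text{-type }\tau]$, for all $t,\sigma,\tau$, where $B$ is taken from $\sigma$.

To count them, use $\sum_{i\le xN}\binom Ni\le(e/x)^{xN}$ for $0<x\le1$. The number of states is at most
$$(er)^{2d/r}\,2^{O(K^3)d/r}\,2^{3Ld/r^2}=2^{O(K^3d/r)}.$$
A $B$-type is given by one of $d^4$ sizes, the set $H_j$, and at most $2d/r$ nonnegative integers with sum at most $d$. So each state has at most $d^4(er)^{3d/r}$ types. The number of tests is therefore bounded by a quantity
$$\Phi=O(Ld^4)\,2^{O(K^3d/r)}$$
that depends only on $d$ and $K$. Define
$$\lambda_0=\frac1{3200Kg},\quad a=\Big\lceil\ln\frac2{\lambda_0}\Big\rceil,\quad \zeta=\frac{\lambda_0}{5d^2},\quad b=Ld^2,\quad Z=\frac{2ab\Phi}{\zeta^2}.$$
Note that $a=K+O(\ln K)$ and $Z\ge bd^2$.

Write $f(X)=\sum_{j\in X}f(j)$. A job $j$ is *exceptional* if $f(j)>f(J)/Z$ for some test $f$. There are at most $Z\Phi$ exceptional jobs. A set $U\subseteq J$ is *$\lambda$-thin* if it has no exceptional job and $f(U)\le\lambda f(J)$ for every test $f$.

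### 3.2. Filling One Machine

> **Algorithm 1: Imitating a hidden configuration.**
>
> **Input:** a $\lambda$-thin set $U$ and a probability $\eta$.
>
> **Output:** a multiset $X$ of jobs from $U$.
>
> Draw $C$ from the fractional cover and set $X=\emptyset$. For $t=1,\dots,L$:
>
> 1. Let $B=\{k:p^k(X)\ge K+1\}$ and $B'=\{k:p^k(X)\ge K+8\}$. If $|B|>d/r$ or $|B'|>d/r^2$, *abort* and return the current $X$.
> 2. Let $\sigma$ be the state formed by $B$, $B'$ and the corresponding profiles of $C$.
> 3. With probability $1-\eta$, go to the next $t$. Otherwise draw a fresh $C'\sim\mathcal D_\sigma$.
> 4. For each job of $C'_t$, let $\tau$ be its $B$-type and put $f=f_{t,\sigma,\tau}$. Make an independent draw that adds $j\in U$ to $X$ with probability $f(j)/(\lambda f(J))$, and adds nothing with the remaining probability.

The probabilities in Step 4 sum to at most $1$ because $U$ is thin.

**Lemma 4.** *Let $\lambda\ge d^{-2}$ and $0<\eta\le1/(8g)$. Then:*

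*(i) $X$ has load at most $K+13$;*

*(ii) the algorithm aborts with probability at most $4(8\eta g)^K$;*

*(iii) there is a set $F\subseteq U$ with a fractional cover of size $8M(8\eta g)^K$ such that $\Pr[j\in X]\ge\eta/(4\lambda M)$ for all $j\in U\setminus F$.*

*Proof.* Let $\mathcal G_t$ record the outcomes of Steps 3 and 4 before iteration $t$, and all states up to and including iteration $t$. It does not record $C$ itself. After an abort, nothing more is recorded or added.

The algorithm sees $C$ only through the states, and each state contains all earlier profiles. So the likelihood of a history is the same for all $C$ that agree with its last state $\sigma$, and is zero for all other $C$. Hence, if iteration $t$ is executed, the distribution of $C$ given $\mathcal G_t$ is $\mathcal D_\sigma$.

The expected number of jobs of type $\tau$ in $C'_t$ is $f_{t,\sigma,\tau}(J)$. Given $\mathcal G_t$, the expected number of copies of $j\in U$ added in an executed iteration is therefore
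$$\frac\eta\lambda\,w_{t,\sigma}(j)=\frac\eta\lambda\Pr[j\in C_t\mid\mathcal G_t].\tag{1}$$

Fix a coordinate $k$, and let $Y_t$ be the increase of $p^k(X)$ in iteration $t$. By Lemma 3, equation (1) and thinness,
$$Y_t\le1+1/K,\qquad \mathbb E[Y_t\mid\mathcal G_t]\le\eta\,\mathbb E[p^k(C_t)\mid\mathcal G_t].\tag{2}$$
If the state contains a profile $(n_t)$ for $k$ at resolution $h$, then $C'$ has this profile too. Lemma 3 then gives
$$Y_t\le p^k(C'_t)+\mu(C'_t)\le(n_t-n_{t-1}+1)/h.\tag{3}$$

(i) When $k$ enters $B'$, we have $p^k(X)<K+10$. By (3) with $h=L$, all later iterations add at most $(2L+L)/L=3$.

(ii) Since $p^k(C)\le1$, (2) implies $\mathbb E[\sum_{u\ge t}Y_u\mid\mathcal G_t]\le\eta$. Lemma 2 with $\gamma=1+1/K$ and Markov's inequality give
$$\Pr[p^k(X)\ge K+1]\le2(2\eta)^K.\tag{4}$$

Now condition on the history at the first iteration in which the state contains the coarse profile for $k$. At that moment $p^k(X)<K+3$. Let $h=3K$, and consider the iterations from this one on. By (3), those with $n_t>n_{t-1}$ add at most $\sum_t2(n_t-n_{t-1})/h\le4$.

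The other iterations form at most $2h+1$ intervals on which the profile is constant. On each interval, $Y_t\le1/h$ and $\sum_tp^k(C_t)\le1/h$. By (2), Lemma 2 applies to each interval in turn with $\gamma=1/h$. Thus their total contribution $Y$ satisfies $\mathbb E[(2\eta)^{-hY}]\le2^{2h+1}$. Reaching $K+8$ requires $Y\ge1$, so
$$\Pr[p^k(X)\ge K+8]\le2^{2h+1}(2\eta)^h=2(8\eta)^{3K}.\tag{5}$$

Apply Markov's inequality to the numbers of coordinates counted by (4) and (5). The abort probability is at most
$$2r(2\eta)^K+2r^2(8\eta)^{3K}\le4(8\eta g)^K.$$

(iii) Let $F=\{j\in U:\Pr[j\in C\text{ and abort}]\ge1/(2M)\}$. Give each configuration $S$ the weight $2M\Pr[C=S\text{ and abort}]$. These weights cover $F$, and (ii) bounds their total.

For $j\in U\setminus F$, let $N_j$ be its multiplicity in $X$. Whether iteration $t$ is executed is determined by $\mathcal G_t$. Summing (1) therefore gives
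$$\mathbb E N_j\ge\frac\eta\lambda\Pr[j\in C\text{ and no abort}]\ge\frac\eta{2\lambda M}.$$
There are at most $b$ draws. Since $j$ is not exceptional, each returns $j$ with conditional probability at most $1/(\lambda Z)\le1/b$. Hence $\mathbb E N_j\le2\Pr[N_j\ge1]$, which proves (iii). $\square$

### 3.3. Rounding a Fractional Cover

**Lemma 5.** *Let $U$ contain no exceptional job, and let $1\le\alpha\le a$ and $M'\ge1$. Let $X$ be a random set of at most $b$ jobs with $\Pr[j\in X]\ge1/M'$ for all $j\in U$. Then some $\lceil\alpha M'\rceil$ outcomes of $X$ cover all of $U$ outside a set $U'\subseteq U$ with*
$$f(U')\le e^{-\alpha}f(U)+\zeta f(J)\quad\text{for every test }f.$$

*Proof.* By deleting jobs from $X$ at random, we may assume that $X\subseteq U$ and that each job of $U$ appears with probability exactly $1/M'$. Take $\lceil\alpha M'\rceil$ independent samples $X_i$, and let $U'$ be the uncovered part of $U$. Then $\mathbb Ef(U')\le e^{-\alpha}f(U)$.

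The Efron–Stein inequality [21] says that a function $V$ of independent variables satisfies $\operatorname{Var}V\le\sum_i\mathbb E(V-V_i)^2$, whenever $V_i$ does not depend on the $i$th variable. Omitting $X_i$ changes $f(U')$ by at most $f(X_i)\le bf(J)/Z$. Also $\mathbb Ef(X_i)\le f(J)/M'$. Hence
$$\operatorname{Var}f(U')\le\frac{2ab}Zf(J)^2=\frac{\zeta^2}\Phi f(J)^2.$$
The sum over all nonzero tests
$$\sum_f\Big(\frac{f(U')-\mathbb Ef(U')}{f(J)}\Big)^2\tag{6}$$
thus has expectation at most $\zeta^2$. Any outcome in which (6) is at most $\zeta^2$ proves the lemma. $\square$

Put $M_0=d^2Z\Phi$. For an absolute constant $c_1$,
$$M_0\le(rd)^{c_1}\,2^{c_1K^3d/r}.\tag{7}$$

**Theorem 6.** *Suppose that a set of regular jobs has a fractional cover of size $M\ge M_0$. Then it can be covered by $(K+O(\ln K))M$ configurations together with at most $M/(K-1)$ sets of load at most $K+13$.*

*If $r\le d^{O(1)}$ and $M\le2^{d^{O(1)}}$, these sets can be found deterministically in time $2^{d^{O(1)}}$ times a polynomial in the length of the cover.*

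*Proof.* Call a set of load at most $K+13$ a *big bin*. We first describe one *pass*, which needs only $M\ge Z\Phi$.

Make each exceptional job a configuration of its own. Apply Lemma 5 to the other jobs, with $X=C$, $M'=M$ and $\alpha=a$. Since $e^{-a}+\zeta\le\lambda_0$, the leftover set $U_0$ is $\lambda_0$-thin.

For $i\ge0$, put $\lambda_i=4^{-i}\lambda_0$ and $\eta_i=2^{-i}/(64g)$. Suppose that $U_i$ is $\lambda_i$-thin and $\lambda_i>d^{-2}$. Lemma 4 with these parameters gives a set $F_i$ and a random big bin. Apply Lemma 5 to $U_i\setminus F_i$ and this bin, with $\alpha=3$ and
$$M'=M_i:=\frac{4\lambda_iM}{\eta_i}=\frac{2^{2-i}M}{50K}.$$
Here $M_i\ge1$, because $\lambda_iM\ge1$. The leftover set $U_{i+1}$ is $\lambda_{i+1}$-thin, because $e^{-3}\lambda_i+\zeta\le\lambda_i/4$.

Stop at the first $i$ with $\lambda_i\le d^{-2}$. The constant test gives $|U_i|\le|J|/d^2\le M$. Make each of these jobs a configuration of its own.

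The pass uses at most $(a+3)M$ configurations and at most $\sum_i4M_i\le M/K$ big bins. Only $\bigcup_iF_i$ remains. By Lemma 4(iii), it has a fractional cover of size
$$\sum_i8M\,2^{-(i+3)K}\le M/K.$$

Repeat the pass on the remaining jobs, with cover sizes $M/K,M/K^2,\dots$ and newly defined tests, as long as the size is at least $M/d^2\ge Z\Phi$. Afterwards at most $M$ jobs remain, and each becomes a configuration. Summing the geometric series gives at most $(a+3)MK/(K-1)+M$ configurations and at most $M/(K-1)$ big bins.

Under the additional assumptions, there are $2^{d^{O(1)}}$ jobs, configurations and tests. Algorithm 1 makes $d^{O(1)}$ random choices, so its full distribution, and hence $F_i$, can be computed by enumeration. Expression (6) is quadratic in the indicators of $U'$. Its conditional expectations can thus be computed from the probabilities of single jobs and pairs, which derandomizes Lemma 5. There are $O(\ln d)$ passes, and each multiplies bit lengths by at most $2^{d^{O(1)}}$. $\square$

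### 3.4. The VSSP-PM Problem

We return to arbitrary vectors and may assume $m\le n$. Given $s$, let $K\ge4$ be the least integer with $c_1K^3d/r\le s/2$.

Let $T^*$ and $R^*$ be the makespan and the rejected set of an optimal solution. If $T^*=0$, accepting exactly the zero vectors is optimal, and we keep this solution as a candidate. Otherwise $T^*\in[\|p_j\|_\infty,n\|p_j\|_\infty]$ for some $j$. So polynomially many trials find a value $T$ with $T^*\le T\le(1+1/K)T^*$.

> **Algorithm 2.** For every trial value $T$, measure the vectors in units of $T$ and do the following. Return the best solution found.
>
> 1. Call $j$ *small* if $\|p_j\|_\infty\le1/d$ and *large* if $1/d<\|p_j\|_\infty\le1$. Round the coordinates of large jobs down to multiples of $d^{-3}$. These jobs become regular.
> 2. Minimize $\hat\pi(\mathbf 1-x)$ over $x\in[0,1]^J$. Require $x_j=0$ if $\|p_j\|_\infty>1$, require $\sum_{j\text{ small}}x_jp_j\le m\mathbf 1$, and add the following constraints.
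>    - If $m<M_0$, try every choice of a multiset of regular vectors of load at most $1$ for each machine. For each vector $v$, require that the sum of $x_j$ over large jobs with vector $v$ is at most the number of chosen copies of $v$.
>    - If $m\ge M_0$, require that $(x_j/m)_{j\text{ large}}$ lies in the convex hull of the incidence vectors of configurations.
> 3. Accept exactly the jobs with $x_j>1-1/K$, and schedule them as in the proof below.

**Theorem 7.** *There is an absolute constant $c$ such that the following holds for every positive integer $s$ with $c\ln d\le s\le d/16$. Algorithm 2 runs in deterministic time $2^{2^s}|I|^{O(1)}$ and approximates VSSP-PM within*
$$\sqrt{\ln(d/s)}+O(\ln\ln(d/s)).$$

*Proof.* The choice of $K$ gives $K\le\sqrt{\ln(d/s)}+O(1)$ and $r\le d^{O(1)}$. By (7), $M_0\le d^{O(1)}2^{s/2}$. For large $c$, we also have $K\le d$.

For the correct trial, the accepted set of the optimal solution is feasible in Step 2. Since $\pi$ is nondecreasing, the rejected set $R$ satisfies
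$$\pi(R)\le K\hat\pi(\mathbf 1-x)\le K\pi(R^*).$$

The accepted small jobs have total vector at most $2m\mathbf 1$. Suppose that $i$ machines and a set $W$ of small jobs remain, with $p(W)\le2i\mathbf 1$. Take a vertex $y$ of
$$\Big\{y\in[0,1]^W:\sum_jy_jp_j=p(W)/i\Big\}.$$
It has at most $d$ fractional entries. Assign its support to one machine. That machine receives load at most $3$, and the remaining jobs have total vector at most $2(i-1)\mathbf 1$. So the small jobs contribute at most $3$ to every machine.

For the large jobs, let $V=(d^3+1)^d$, which bounds the number of rounded vectors. If $m\ge M_0$, Step 2 gives a fractional cover of the accepted large jobs of size $M=mK/(K-1)$.

*Case 1: $m<M_0$.* For each $v$, the number of accepted jobs is at most twice the number of chosen copies. Doubling each multiset gives rounded makespan at most $2$.

*Case 2: $m\ge\max\{M_0,V\}$.* Keep the configurations in the support of the cover, and add up the covering constraints of jobs with equal vectors. A basic optimal solution of this covering program has at most $V$ positive weights. Rounding them up gives at most $M+V\le3m$ configurations, which contain enough places for every vector. The rounded makespan is at most $3$.

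*Case 3: $M_0\le m<V$.* Apply Theorem 6. There are at most $2m/K$ big bins, and each gets its own machine. Spread the configurations evenly over the other machines, of which there are at least $(1-2/K)m$. The rounded makespan is $K+O(\ln K)$.

A set of rounded load $\ell$ has at most $\ell d^2$ large jobs, so its true load is at most $(1+1/d)\ell$. The makespan is therefore at most
$$\big((1+1/d)(K+O(\ln K))+3\big)(1+1/K)T^*=(K+O(\ln K))T^*.$$
Together with the penalty bound, this proves the ratio.

If $m<M_0$, Step 2 has at most $(V+1)^{d^2M_0}\le2^{d^{O(1)}2^{s/2}}$ choices. If $m\ge M_0$, a dynamic program over the $V$ load vectors optimizes any linear function over configurations. By [18], Step 2 and the decomposition into configurations then take time polynomial in $V$ and $|I|$. Case 3 takes time $2^{d^{O(1)}}|I|^{O(1)}$. For large $c$, the total is at most $2^{2^s}|I|^{O(1)}$. $\square$

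## 4. Lower Bounds

This section does not use the parameters of Section 3.

### 4.1. From Set Systems to Vectors

The next lemma encodes a set system in logarithmic dimension. We first remove short cycles by a random blow-up, in the manner of [22].

**Lemma 8.** *Let $\mathcal S$ be an indexed family of subsets of $U$, each of size at most $D$. Suppose that every element lies in at least one and at most $\Delta$ sets, that $|\mathcal S|\le\Delta m$, and that $2\le K\le\Delta$, where all parameters are integers. A randomized algorithm constructs a set $J$ of jobs with $0/1$ vectors, a number $m'$ of machines, and a map $\varphi:J\to U$, where*
$$|J|\le|U|^2(D\Delta)^{O(1)},\quad m'\le m|U|(D\Delta)^{O(1)},\quad d\le(D\Delta^{O(1)})^K\ln(2D|U|).$$
*Its running time is polynomial in these bounds. With probability at least $0.9$, the following hold for every $W\subseteq U$.*

*(a) If $m$ sets cover $W$, then $\varphi^{-1}(W)$ has a schedule of makespan at most $1$.*

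*(b) If $\varphi^{-1}(W)$ has a schedule of makespan less than $K$, then $Km$ sets cover $W$.*

*Proof.* Put $b=100\Delta^3$, $\nu=100|U|\Delta^3D^2b^3$ and $m'=m\nu$. Replace each $S\in\mathcal S$ with $\nu$ initially empty sets, called its *lines*. Make $\nu b$ copies of each element $e$. For every $S\ni e$, each copy of $e$ joins a uniformly random line of $S$, independently.

Delete every copy that does one of the following:

- it shares two lines with another copy;
- it belongs to three copies that are pairwise joined by three distinct lines;
- it lies on a line with more than $6Db$ copies.

Distinct lines through one copy come from distinct members of $\mathcal S$. So a given copy meets one of the first two conditions with probability at most
$$\Delta^2(D\nu b)\nu^{-2}+\Delta^3(D\nu b)^2\nu^{-3}\le2\Delta^3D^2b^2/\nu.$$
By the Chernoff bound, it meets the third with probability at most $\Delta2^{-6Db}$. There are $|U|\nu b$ copies, and $|U|\le D\Delta m$. The expected number of deletions is thus at most $\nu/50+m\nu/50$. With probability at least $0.96$, at most $m'$ copies are deleted.

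The surviving copies are the jobs, and $\varphi$ maps each to its element. Call two jobs *adjacent* if they share a line. Every job has at most $\Gamma=6\Delta Db$ neighbors.

To form a coordinate, select each job independently with probability $1/(2\Gamma)$. Give the value $1$ to the selected jobs with no selected neighbor, and $0$ to all others. A fixed set of $K$ pairwise nonadjacent jobs receives only ones with probability at least $(4\Gamma)^{-K}$. Take
$$d=\big\lceil(4\Gamma)^K\big(K\ln(|U|\nu b)+3\big)\big\rceil$$
independent coordinates. With probability at least $0.95$, every such set has load $K$.

Every line has load at most $1$. Using all lines of the $m$ covering sets proves (a).

For (b), we need one more event. For a family $\mathcal T$ of lines, let $y_S$ be the fraction of the lines of $S$ that belong to $\mathcal T$, and put
$$u(W,\mathcal T)=\sum_{e\in W}\prod_{S\ni e}(1-y_S).$$
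Before deletion, the number of copies of elements of $W$ missed by $\mathcal T$ is a sum of independent indicators with mean $\nu b\,u(W,\mathcal T)$. If $u(W,\mathcal T)\ge m$, this number is at least $m'b/2$, except with probability $e^{-m'b/8}$. There are at most $2^{2\Delta m'}$ pairs $(W,\mathcal T)$. So the implication holds for all pairs with probability at least $0.99$.

Assume that all three events occur. Let $X$ be a set of load less than $K$, so that it has no $K$ pairwise nonadjacent jobs. Call a line *rich* if it contains at least $2K$ jobs of $X$.

There are fewer than $K$ rich lines. Indeed, two lines share at most one job, and a job outside a line is adjacent to at most one job on it. Given $K$ rich lines, we could therefore choose, on each in turn, a job of $X$ that lies on none of the other $K-1$ lines and is not adjacent to any earlier choice. Each choice excludes at most $2(K-1)$ jobs. This would give $K$ pairwise nonadjacent jobs.

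Among the jobs of $X$ on no rich line, take a maximal pairwise nonadjacent subset. It has fewer than $K$ members. Each lies on at most $\Delta$ lines, none of them rich, and these lines cover all the jobs under consideration. Hence at most $2K^2\Delta\le2\Delta^3$ jobs of $X$ lie on no rich line.

Now take a schedule of $\varphi^{-1}(W)$ with makespan less than $K$. Let $\mathcal T$ consist of the rich lines of all machines, so that $\sum_Sy_S\le(K-1)m$. Including deleted copies, $\mathcal T$ misses at most $(2\Delta^3+1)m'<m'b/2$ copies of elements of $W$. Hence $u(W,\mathcal T)<m$.

Choose each $S$ independently with probability $y_S$, and add one set for each uncovered element of $W$. This cover has expected size less than $Km$, which proves (b). $\square$

### 4.2. Running Time

We use the following consequence of the PCP theorem and parallel repetition [13, 23]. There is a constant $\gamma<1$ such that, for every $\ell\ge1$, a 3SAT formula with $N$ clauses can be transformed in time $N^{O(\ell)}$ into a *projection game* with these properties.

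- The graph is bipartite, with left degree $3^\ell$ and right degree $5^\ell$.
- There are $7^\ell$ left labels and $2^\ell$ right labels.
- Each edge $uv$ has a surjection $\psi_{uv}$ from left labels to right labels. It is satisfied if $\psi_{uv}$ maps the label of $u$ to the label of $v$.
- If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\gamma^\ell$ fraction.

The next lemma is the reduction of [13, 14]. We include a proof because we need bounds on all its parameters.

**Lemma 9.** *For every integer $K\ge2$, a formula with $N\ge2$ clauses can be transformed, in randomized time $N^{O(\ln K)}e^{O(K)}$, into a set system and a number $m$ as in Lemma 8, with $D\le e^KK^{O(1)}$ and $\Delta\le K^{O(1)}$. If the formula is satisfiable, then $m$ sets cover $U$. Otherwise, with probability at least $0.95$, no $Km$ sets cover $U$.*

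*Proof.* Put $q=K+2$ and $w=q(q-1)$. Take the game with $\ell=O(\ln K)$ such that $5^\ell\ge q$ and $\gamma^\ell<q^{-7}/2$. Let $m$ be its number of left vertices.

Identify the neighbors of each right vertex $v$ with the field of order $5^\ell$, and fix distinct field elements $\xi_1,\dots,\xi_q$. A *star* is a triple $(v,\alpha,\beta)$, where $\alpha$ and $\beta\ne0$ are field elements. Its leaves are the neighbors $u_i=\alpha+\beta\xi_i$. In a random star, each $u_i$ is a uniform left vertex. For $i\ne j$, the pair $(u_i,u_j)$ is a uniform pair of distinct neighbors of $v$.

Let $\mathcal Z$ consist of $\lceil e^q(w\ln(q2^\ell+1)+3)\rceil$ random functions from the right labels to $[q]$. Since $(1-1/q)^w\ge e^{-q}$, the following holds with probability at least $0.95$: for every partial function from at most $w$ right labels to $[q]$, some $z\in\mathcal Z$ differs from it everywhere on its domain.

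The elements are the pairs of a star and a function $z\in\mathcal Z$. There is one set for every left vertex $u$ and label $x$. It contains an element if $u=u_i$ and $z(\psi_{uv}(x))=i$ for some $i$. By surjectivity, every element lies in some set. We may take $\Delta=q7^\ell$ and $D=75^\ell|\mathcal Z|$. A labeling that satisfies every edge gives a cover with $m$ sets.

Conversely, a cover with at most $Km$ sets gives each left vertex a list of labels. The total length of the lists on a random star has mean at most $qK$. By Markov's inequality, it is at most $w$ for at least a $1/q$ fraction of the stars.

On each such star, two distinct leaves have listed labels with the same projection. Otherwise, mapping each projected label to the index of its leaf would define a partial function, and $\mathcal Z$ would supply an uncovered element. Hence one fixed pair of indices has this property for at least a $q^{-3}$ fraction of the stars, with both lists of length at most $w\le q^2$.

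Label each left vertex at random from its list, or arbitrarily if the list is empty. Two independent neighbors of a random $v$ then have equal projections with probability at least $q^{-7}/2$. Label each $v$ by the projection from a random neighbor. In expectation, at least a $q^{-7}/2$ fraction of the edges is satisfied. So the formula is satisfiable. $\square$

**Theorem 10.** *Assume randomized ETH. There is an absolute constant $c$ with the following property. Let $s(d)$ be an integer function, computable in time polynomial in $d$, such that $s(d+1)\le s(d)+1$ and $\ln d\le s(d)\le d/16$ for all large $d$. Then no bounded-error algorithm with running time $2^{2^{s(d)}}|I|^{O(1)}$ achieves ratio*
$$\sqrt{\ln(d/s(d))}-c\ln\ln(d/s(d))$$
*for all large $d$. This holds for $0/1$ vectors without rejection.*

*Proof.* Suppose that such an algorithm exists, and take a formula with a large number $N$ of clauses. Let $d$ be least with $s(d)\ge s:=\lfloor\frac12\log_2N\rfloor$. Then $s(d)=s$ and $d\le e^s\le N$, and $d$ tends to infinity with $N$.

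Put $\Lambda=\ln(d/s)$ and $\rho=\sqrt\Lambda-c\ln\Lambda$. An achievable ratio is at least $1$, so $K=\lfloor\rho\rfloor+1\ge2$. Lemmas 9 and 8 give an instance of size $N^{O(\ln K)}$ and dimension at most
$$e^{K^2+c_2K\ln K}\,s,$$
where $c_2$ is an absolute constant. If $c\ge c_2+1$, then $K+c_2\ln K\le\sqrt\Lambda$. The dimension is then at most $d$, and we pad it to $d$ with zeros.

With probability at least $0.85$, the optimal makespan is at most $1$ if the formula is satisfiable, and at least $K>\rho$ otherwise. The algorithm, repeated a constant number of times, thus decides 3SAT with bounded error in time $2^{\sqrt N}N^{O(\ln K)}=2^{o(N)}$. This is a contradiction. $\square$

For a large constant $\rho$, take $s=\lfloor\delta d\rfloor$ in Theorems 7 and 10. There is an absolute constant $c_3$ such that, for large $d$, ratio $\rho$ is achievable in time $2^{2^{\delta d}}|I|^{O(1)}$ when $\delta=e^{-\rho^2+c_3\rho\ln\rho}$. Under randomized ETH, it is not achievable when $\delta=e^{-\rho^2-c_3\rho\ln\rho}$.

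### 4.3. Value Queries

**Theorem 11.** *For all integers $K\ge2$ and $s\ge1$, there is a distribution on VSSP-PM instances with $0/1$ vectors, nondecreasing penalties, dimension at most $K^{O(K^2)}s$, and at most $K^{O(K)}4^s$ jobs and machines, with the following property. Any randomized algorithm that makes at most $2^{2^s}$ value queries achieves a ratio below $K/2$ with probability at most $0.1$, whatever its running time.*

*Proof.* Put $\Delta=4K^2$, $D=\binom\Delta{2K}$ and $m=24KD2^s$. Let $U$ consist of the pairs $(i,P)$ with $i\in[m]$, $P\subseteq[\Delta]$ and $|P|=2K$. The elements with a common $i$ form a *group*. For $i\in[m]$ and $\ell\in[\Delta]$, define
$$S_{i,\ell}=\{(i,P):\ell\notin P\}.$$
Covering a whole group takes more than $2K$ sets. Fix an outcome of Lemma 8 for which (a) and (b) hold. Its size and dimension are as stated.

Choose $\ell_1,\dots,\ell_m\in[\Delta]$ independently and uniformly, and let $H=\{(i,P):\ell_i\in P\}$. Put $\alpha=m/2$ and $\beta=m/(2K)$. Following [15], define
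$$\pi_H(R)=\frac1\beta\min\{|\varphi(R)|,\ \alpha,\ \beta+|\varphi(R)\setminus H|\},\qquad \pi_0(R)=\frac1\beta\min\{|\varphi(R)|,\alpha\}.$$
Each is a scaled matroid rank function applied to $\varphi(R)$, so each is nondecreasing and submodular. The random instance has penalty $\pi_H$.

The $m$ sets $S_{i,\ell_i}$ cover $U\setminus H$. By (a), rejecting $\varphi^{-1}(H)$ gives a solution of value at most $2$.

Under $\pi_0$, every solution has value at least $K$. If $|\varphi(R)|\ge\alpha$, the penalty is $K$. Otherwise $W=U\setminus\varphi(R)$ contains more than $m/2$ whole groups and needs more than $Km$ sets. All of $\varphi^{-1}(W)$ is accepted, so (b) gives makespan at least $K$.

Fix $R$, and fix a subset $A\subseteq\varphi(R)$ of size $\min\{|\varphi(R)|,\alpha\}$. If $\pi_H(R)\ne\pi_0(R)$, then $|A\cap H|>\beta$. The variable $|A\cap H|$ is a sum of independent terms in $[0,D]$, one for each group, and its mean is at most $\alpha/(2K)=\beta/2$. By the Chernoff bound,
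$$\Pr[\pi_H(R)\ne\pi_0(R)]\le e^{-\beta/(6D)}=e^{-2^{s+1}}.$$

Fix the algorithm's random choices and run it with the oracle $\pi_0$. The two penalties agree on all its queries and on its output, except with probability at most $(2^{2^s}+1)e^{-2^{s+1}}<0.1$. When they agree, the run with $\pi_H$ is identical and returns a solution of value at least $K$, while the optimum is at most $2$. $\square$

## 5. Conclusions

For $c\ln d\le s\le d/16$, we obtained ratio $\sqrt{\ln(d/s)}+O(\ln\ln(d/s))$ for VSSP-PM in time $2^{2^s}|I|^{O(1)}$. Under randomized ETH, and for functions $s(d)$ as in Theorem 10, only the lower-order term can be improved. In this range, a submodular penalty therefore does not affect the leading term of the ratio. With an oracle penalty, the doubly exponential cost of every constant ratio is unconditional.

Two questions remain. First, the additive error hides the exact trade-off for small ratios such as $2$ or $3$. Second, Theorem 11 has the factor $K^{O(K^2)}$ where the conditional bound has $e^{K^2+O(K\ln K)}$, so the exact query complexity is still open.
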